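# A Short Proof of the Least Squares Rates in Softmax Gating Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Nguyen, Ho and Rinaldo (2024) states that, for a softmax gating mixture of strongly identifiable experts, the $L^2$ regression error dominates a Voronoi loss between parameters. As printed, the theorem is false, so it cannot be proved verbatim. The fitted gate needs a normalization, and the identifiability condition omits the exponential factors of the gate. We give a counterexample for each omission. We then prove the corrected theorem, with the same loss and the same rate, in about a page. Centering the experts at the true regression function makes the problem linear in the mixing measure, after which one independence lemma and one Taylor expansion suffice. We also derive the regression rate without empirical process theory.

## 1. Introduction

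A mixture of experts (MoE) averages several regression functions with input-dependent weights (Jacobs et al., 1991). Rates for its parameters are usually obtained by combining a rate for the fitted model with an *inverse bound*, which controls the parameter error by the model error. This approach comes from finite mixtures (Chen, 1995; Nguyen, 2013). Manole and Ho (2022) refined it with Voronoi losses, and Nguyen et al. (2023) applied it to the softmax gating Gaussian MoE.

Nguyen, Ho and Rinaldo (2024), henceforth NHR, considered least squares regression. Their central result is the inverse bound in their Theorem 3.2, which reappears as Theorem 1 of Nguyen et al. (2025). Their proof has a three-step local part with four Taylor expansions, a global part, and a separate identifiability proposition. We know of no shorter argument in the literature. Recently, Zhang and Zhang (2026) showed that duplicating the experts defeats related bounds for the Gaussian MoE, and their construction applies here too.

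**Set-up.** We observe i.i.d. pairs $(X_i,Y_i)$, $i\in[n]$, with

$$Y_i=f_{G_*}(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad \varepsilon_i\mid X_i\sim\mathcal N(0,\sigma^2).$$

A mixing measure $G=\sum_i w_i\delta_{\omega_i}$ has weights $w_i>0$ and atoms $\omega_i=(\beta_i,\eta_i)\in\mathbb R^d\times\mathbb R^q$. In the notation of NHR, $w_i=\exp(\beta_{0i})$ and $\beta_i=\beta_{1i}$. Given an expert function $h$, put

$$u_i(x):=w_ie^{\beta_i^\top x},\qquad Z_G:=\sum_i u_i,\qquad f_G:=\frac1{Z_G}\sum_i u_i\,h(\cdot,\eta_i).$$

The class $\mathcal G_k(\Theta)$ consists of the mixing measures with at most $k$ components, each satisfying $(\log w_i,\beta_i,\eta_i)\in\Theta$. It contains the true measure $G_*$, which has $k_*$ components. Quantities attached to $G_*$ carry a star, as in $u_j^*$, $Z_*$ and $f_*$.

We write $\widehat G_n$ for any estimator in $\mathcal G_k(\Theta)$ whose residual sum of squares is at most that of $G_*$. The least squares estimator is one example.

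**Challenges.** There are two obstacles to an inverse bound.

**(C.1) Nonlinearity.** The function $f_G$ is a ratio. NHR multiply $f_G-f_*$ by the true denominator $Z_*$, which leaves $f_G$ inside the terms to be expanded. We multiply by the fitted denominator instead:

$$Z_G(x)\,[f_G(x)-f_*(x)]=\int K(x,\omega)\,\mathrm dG(\omega),\qquad K(x,\omega):=e^{\beta^\top x}\,[h(x,\eta)-f_*(x)].\tag{1}$$

The right side is an ordinary mixture with a fixed kernel.

**(C.2) Dependence.** Since $\int K\,\mathrm dG_*=0$, the kernel $K$ is never identifiable in the classical sense. We show that all linear relations among its derivatives of order at most two disappear once the gate of a single expert is held fixed.

**Overall contributions.**

**1. Regression function.** We prove Theorem 2.1 of NHR as stated, using one exponential moment (Theorem 2.1).

**2. Inverse bound.** We show that Theorem 3.2 of NHR needs two corrections (Proposition 3.2), and we give a short proof of the corrected statement (Theorem 3.5). The whole proof is in Appendix A.2.

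**3. Heavy over-specification.** For $k\ge2k_*$ the gating parameters are not identifiable, even up to translation. As a complement, we recover the expert rates for every $k$ under a stronger independence condition (Theorem 4.1).

**Outline.** Sections 2–4 state these results, and Section 5 discusses their scope. Appendix A contains the proofs of the theorems. Appendix B contains the counterexamples and compares the identifiability conditions.

**Notations.** We set $[n]=\{1,\dots,n\}$ and use standard multi-index notation. Linear independence of functions of $x$ is understood modulo $\mu$-null sets, and an infinite family is independent if all its finite subfamilies are. Constants in $\lesssim$ and $\gtrsim$ do not depend on $G$ or $n$.

## 2. The Estimation Rate for the Regression Function

**Assumptions.** We keep the standing assumptions of NHR. Let $H$ be the projection of $\Theta$ onto the $\eta$-coordinates.

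**(A.1)** The set $\Theta$ is compact, and the input space $\mathcal X$ is bounded.

**(A.2)** The parameters $\eta_1^*,\dots,\eta_{k_*}^*$ are distinct. On $\mathcal X\times H$, the function $h$ is bounded, and Lipschitz in $\eta$ uniformly in $x$.

**(A.3)** The last true gate satisfies $w_{k_*}^*=1$ and $\beta_{k_*}^*=0$.

**(A.4)** Some $\beta_j^*$ is nonzero.

Our proofs use only (A.1) and (A.2). The counterexamples respect all four assumptions.

**Theorem 2.1.** *We have $\|f_{\widehat G_n}-f_*\|_{L^2(\mu)}=\mathcal O_P(\sqrt{\log(n)/n})$.*

The proof is in Appendix A.1. Any loss dominated by the regression error inherits this rate.

## 3. Strongly Identifiable Experts

From now on, $h(x,\cdot)$ is twice differentiable at every point of $H$, for almost every $x$. We begin with the hypothesis and the loss used by NHR.

**Definition 3.1 (Strong identifiability).** The expert function $h$ is *strongly identifiable* if the functions $x^\nu\partial_\eta^\tau h(x,\eta)$, indexed by $\eta\in H$ and $|\nu|+|\tau|\le2$, are linearly independent.

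**Voronoi loss.** Let $\mathcal A_j$ be the set of indices $i$ for which $\omega_j^*$ is a nearest true atom to $\omega_i$. Put $p_j=1$ if $|\mathcal A_j|=1$, and $p_j=2$ otherwise. The loss is

$$\mathcal D_1(G,G_*):=\sum_{j=1}^{k_*}\Big|\sum_{i\in\mathcal A_j}w_i-w_j^*\Big|+\sum_{j=1}^{k_*}\sum_{i\in\mathcal A_j}w_i\Big[\|\beta_i-\beta_j^*\|^{p_j}+\|\eta_i-\eta_j^*\|^{p_j}\Big].$$

Theorem 3.2 of NHR asserts that strong identifiability implies $\|f_G-f_*\|_{L^2(\mu)}\gtrsim\mathcal D_1(G,G_*)$ on all of $\mathcal G_k(\Theta)$.

Some normalization is needed here. For $t=(t_0,t_1)\in\mathbb R\times\mathbb R^d$, the translate $G^t:=\sum_i e^{t_0}w_i\delta_{(\beta_i+t_1,\eta_i)}$ has the same regression function as $G$. In the spirit of Nguyen et al. (2023), we therefore also consider

$$\overline{\mathcal D}_1(G,G_*):=\inf_t\mathcal D_1(G^t,G_*).$$

The assertion fails even for this smaller loss, for two separate reasons.

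**Proposition 3.2.**

*(a) Suppose that $k\ge2k_*$ and that the true parameters are interior to $\Theta$. For every $h$, some $G\in\mathcal G_k(\Theta)$ has $f_G=f_*$ and $\overline{\mathcal D}_1(G,G_*)>0$.*

*(b) There are a strongly identifiable $h$ and two mixing measures, each with two components and satisfying (A.1)–(A.4), that have the same regression function but no expert in common.*

The proof is in Appendix B.1. Part (a) is the construction of Zhang and Zhang (2026, Proposition C.5). Part (b) shows that Definition 3.1 does not even guarantee that the experts can be estimated consistently.

The gap behind (b) lies in Step 3 of Appendix A.2 of NHR, and again in their Appendix B. In both places, linear independence is applied to sums whose coefficients depend on $x$. NHR introduce Definition 3.1 in order to make the derivatives of

$$F(x,\omega):=e^{\beta^\top x}h(x,\eta)$$

linearly independent. Our first correction is to assume that property itself.

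**Definition 3.3 (Gated strong identifiability).** The expert function $h$ is *gated strongly identifiable* if the following functions are linearly independent:

$$\partial_\omega^{(\nu,\tau)}F(x,\omega)=x^\nu e^{\beta^\top x}\,\partial_\eta^\tau h(x,\eta),\qquad \beta\in\mathbb R^d,\quad\eta\in H,\quad|\nu|+|\tau|\le2.\tag{2}$$

**Example.** Let $\mu$ have a density on $[1,2]$, and take $h(x,\eta)=x^\eta$ with $H\subset(0,1)$. The functions in (2) are $e^{\beta x}x^{\eta+\nu}(\log x)^\tau$. They are analytic on $(0,\infty)$ and have pairwise different orders of growth, so they are independent.

For the normalized inputs proposed by NHR, the correction costs nothing. If $\mu$ has a density and $h$ depends on $x$ only through $x/\|x\|$, then Definitions 3.1 and 3.3 are equivalent (Appendix B.2).

The second correction extends the normalization (A.3) to the fitted measure. Fix any $r>0$ small enough that the open balls of radius $r$ about the $\eta_j^*$ are disjoint, and let $I_j(G):=\{i:\|\eta_i-\eta_j^*\|<r\}$.

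**Definition 3.4 (Anchoring).** A mixing measure $G$ is *anchored* if there is an index $\ell\in[k_*]$ such that either $I_\ell(G)$ is empty, or

$$\beta_i=\beta_\ell^*\ \text{ for all }i\in I_\ell(G),\qquad\text{and}\qquad\sum_{i\in I_\ell(G)}w_i=w_\ell^*.\tag{3}$$

For $\ell=k_*$, condition (3) says that the fitted gate numerators of the last expert add up to the constant $1$, as the true one does. NHR impose the one-component version of this condition in their Appendix B.

**Theorem 3.5.** *Suppose that $h$ is gated strongly identifiable.*

*(a) For every $k$ and all anchored $G\in\mathcal G_k(\Theta)$,*

$$\|f_G-f_*\|_{L^2(\mu)}\gtrsim\mathcal D_1(G,G_*).$$

*(b) If $k<2k_*$, then for all $G\in\mathcal G_k(\Theta)$,*

$$\|f_G-f_*\|_{L^2(\mu)}\gtrsim\overline{\mathcal D}_1(G,G_*).$$

*Consequently, $\mathcal D_1(\widehat G_n,G_*)=\mathcal O_P(\sqrt{\log(n)/n})$ if $\widehat G_n$ is anchored. If $k<2k_*$, the same rate holds for $\overline{\mathcal D}_1(\widehat G_n,G_*)$ without anchoring.*

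The proof is in Appendix A.2. We add two remarks.

**(i)** Ratios of fitted weights are bounded by (A.1), so the weights stay away from zero when the loss is small. An expert fitted by one component is therefore estimated at rate $(\log(n)/n)^{1/2}$, and an expert fitted by several at rate $(\log(n)/n)^{1/4}$. These are the rates announced by NHR.

**(ii)** By Proposition 3.2(a), the range $k<2k_*$ in part (b) is sharp.

## 4. Heavily Over-specified Models

The construction in Proposition 3.2(a) changes neither the experts nor the total softmax weight of each expert. These quantities can still be estimated when $k\ge2k_*$.

**Voronoi loss.** Partition the components of $G$ into cells $\mathcal B_j$ according to the $\eta_j^*$ nearest to $\eta_i$. Put $p'_j=1$ if $|\mathcal B_j|=1$, and $p'_j=2$ otherwise. Define

$$\mathcal E(G,G_*):=\sum_{j=1}^{k_*}\sup_{\mathcal X}\Big|\sum_{i\in\mathcal B_j}\frac{u_i}{Z_G}-\frac{u_j^*}{Z_*}\Big|+\sum_{j=1}^{k_*}\sum_{i\in\mathcal B_j}\|\eta_i-\eta_j^*\|^{p'_j}.$$

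**Theorem 4.1.** *Suppose that the functions in (2) remain linearly independent when $|\tau|\le2$ and $\nu$ is unrestricted. Then, for every $k$ and all $G\in\mathcal G_k(\Theta)$,*

$$\|f_G-f_*\|_{L^2(\mu)}\gtrsim\mathcal E(G,G_*).$$

*Consequently, $\mathcal E(\widehat G_n,G_*)=\mathcal O_P(\sqrt{\log(n)/n})$.*

The proof is in Appendix A.3 and is not needed for Theorem 3.5. Under this hypothesis, which the experts $x^\eta$ satisfy, the unconstrained least squares estimator attains the expert rates of remark (i) for every $k$.

## 5. Conclusions

Identity (1) turns the softmax gating MoE into a finite mixture, and fixing one gate makes the kernel of that mixture identifiable to second order. This single fact gives both the identifiability and the local estimate needed for the inverse bound.

**Limitations.**

**(L.1)** Theorem 3.5 is a corrected form of the theorem of NHR. Proposition 3.2 shows that their hypothesis must be strengthened, but we do not claim that Definition 3.3 is the weakest repair.

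**(L.2)** Anchoring refers to $G_*$, so it cannot be enforced from the data alone. The statements for the unconstrained estimator are Theorems 3.5(b) and 4.1.

**(L.3)** We do not revisit the results of NHR on ridge experts. Their example $h=\phi(a^\top x/\|x\|+b)$ is not covered either. It obeys $\sum_s\partial_{a_s}^2h=\partial_b^2h$, and so already violates Definition 3.1.

---

# Supplementary Material

## A. Proofs of Main Results

### A.1. Proof of Theorem 2.1

We use the standard exponential moment argument over a finite net, in the style of Barron and Cover (1991).

The functions $g=f_G-f_*$ are bounded by a constant $B$. They are also Lipschitz, in the supremum norm, in the at most $p=k(1+d+q)$ parameters of $G$. Hence some set $\mathcal F_n$ of $\mathcal O(n^p)$ such functions approximates each of them uniformly within $1/n$.

Let

$$V(g):=\sum_{i=1}^n\big[2\varepsilon_ig(X_i)-g(X_i)^2\big].$$

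This is the residual sum of squares of $G_*$ minus that of $G$. Thus $V(\widehat g)\ge0$ for $\widehat g:=f_{\widehat G_n}-f_*$.

Choose $c>0$ such that $e^{-z/(8\sigma^2)}\le1-cz$ on $[0,B^2]$. Integrating out the Gaussian noise gives, for each fixed $g$,

$$\mathbb E\,e^{V(g)/(4\sigma^2)}=\big(\mathbb E\,e^{-g(X_1)^2/(8\sigma^2)}\big)^n\le e^{-cn\|g\|_{L^2(\mu)}^2}.$$

By Markov's inequality,

$$W:=\sum_{g\in\mathcal F_n}\exp\Big(\frac{V(g)}{4\sigma^2}+cn\|g\|_{L^2(\mu)}^2\Big)=\mathcal O_P(n^p).$$

Take $g\in\mathcal F_n$ within $1/n$ of $\widehat g$. Then $V(g)\ge-R$, where $R:=\frac2n\sum_i|\varepsilon_i|+2B=\mathcal O_P(1)$. Therefore

$$cn\|g\|_{L^2(\mu)}^2\le\log W+R/(4\sigma^2),$$

so $\|g\|_{L^2(\mu)}^2=\mathcal O_P(\log(n)/n)$. The theorem follows because $\|\widehat g\|_{L^2(\mu)}\le\|g\|_{L^2(\mu)}+1/n$. ∎

### A.2. Proof of Theorem 3.5

**Lemma A.1.** *Fix $\ell\in[k_*]$. The functions $\partial_\omega^{(\nu,\tau)}K(\cdot,\omega)$, indexed as in (2) but with $(\eta,\tau)\ne(\eta_\ell^*,0)$, are linearly independent.*

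*Proof.* Since $K=F-e^{\beta^\top x}f_*$, a vanishing combination of these functions reads $U=Sf_*$. Here $U$ is the same combination of the derivatives of $F$, and $S=\sum_{\beta,\,|\nu|\le2}s_{\beta\nu}\,x^\nu e^{\beta^\top x}$ is a finite sum. Multiplying by $Z_*$ gives

$$Z_*U=\sum_{j=1}^{k_*}u_j^*\,S\,h(\cdot,\eta_j^*).$$

Multiplication by an exponential only shifts $\beta$, so both sides are combinations of the functions in (2). The coefficient of $x^\nu e^{(\beta+\beta_\ell^*)^\top x}h(x,\eta_\ell^*)$ is $0$ on the left and $w_\ell^*s_{\beta\nu}$ on the right. Hence $S=0$. Then $U=0$, and the combination is trivial by Definition 3.3. ∎

**Proof of part (a).** We apply the lemma twice, within the classical limiting argument for mixtures (Chen, 1995; Nguyen, 2013) that NHR also follow. Working with local moments is borrowed from Gassiat and van Handel (2014).

Suppose that the bound fails. Then there are anchored $G_n\in\mathcal G_k(\Theta)$ with $D_n:=\mathcal D_1(G_n,G_*)>0$ and $(f_{G_n}-f_*)/D_n\to0$ in $L^2(\mu)$. Passing to a subsequence, we may assume that:

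- this convergence holds almost everywhere;
- the number of components, the anchor $\ell$ and the set $I:=I_\ell(G_n)$ are constant;
- all weights $w_i^n$ and atoms $\omega_i^n$ converge, defining some $G_\infty\in\mathcal G_k(\Theta)$.

The functions $Z_{G_n}$ are uniformly bounded and $\int K\,\mathrm dG_*=0$. Hence (1) gives

$$\int K(x,\omega)\,\mathrm d(G_n-G_*)(\omega)=o(D_n)\qquad\text{for almost every }x.\tag{4}$$

**Step 1: the limit.** Since $D_n$ is bounded, (4) yields $\int K\,\mathrm dG_\infty=0$. Any component of $G_\infty$ with expert parameter $\eta_\ell^*$ has its index in $I$, so it sits at $\omega_\ell^*$ by (3). Put $\lambda:=G_\infty(\{\omega_\ell^*\})/w_\ell^*$. The signed measure $G_\infty-\lambda G_*$ then has no atom with $\eta=\eta_\ell^*$, and it integrates $K$ to zero. By Lemma A.1, $G_\infty=\lambda G_*$.

The limiting weights are positive by (A.1). So every $\omega_i^n$ tends to a true atom, and every true atom is such a limit. For large $n$, we therefore have $\mathcal A_j=\{i:\omega_i^n\to\omega_j^*\}$ and $I=\mathcal A_\ell\ne\emptyset$.

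**Step 2: the expansion.** For $j\in[k_*]$ and $\alpha=(\nu,\tau)$ with $|\alpha|\le2$, define

$$m_{j\alpha}^n:=\sum_{i\in\mathcal A_j}w_i^n(\omega_i^n-\omega_j^*)^\alpha-w_j^*\mathbf 1_{\{\alpha=0\}},\qquad M_n:=\max_{j,\alpha}|m_{j\alpha}^n|.$$

Summing the diagonal second moments gives

$$\sum_j\sum_{i\in\mathcal A_j}w_i^n\|\omega_i^n-\omega_j^*\|^2\lesssim M_n.\tag{5}$$

This bounds the quadratic terms of $D_n$. The weight terms are the $|m_{j0}^n|$, and the linear terms are bounded by the first moments of the singleton cells. Thus $0<D_n\lesssim M_n$.

Now expand $K(x,\cdot)$ in (4) to second order about each $\omega_j^*$. By (5), the remainder is $o(M_n)$, so

$$\sum_{j,\alpha}\frac{m_{j\alpha}^n}{M_n}\cdot\frac{\partial_\omega^\alpha K(x,\omega_j^*)}{\alpha!}\longrightarrow0\qquad\text{for almost every }x.$$

Along a subsequence, the vectors $(m_{j\alpha}^n/M_n)_{j,\alpha}$ converge to a nonzero vector. By (3), the entries with $j=\ell$ and $\tau=0$ vanish. The limit is therefore a nontrivial relation among the functions of Lemma A.1, which is a contradiction.

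**Proof of part (b).** The $k_*$ sets $I_j(G)$ are disjoint and $k<2k_*$, so some $I_\ell(G)$ has at most one element. If it is empty, then $G$ is anchored. If it equals $\{i\}$, then the translation taking $(w_i,\beta_i)$ to $(w_\ell^*,\beta_\ell^*)$ anchors $G$ and preserves $f_G$. These translations are bounded, so all the resulting measures lie in $\mathcal G_k(\Theta')$ for one compact set $\Theta'\supset\Theta$ with the same projection $H$. Part (a) for $\Theta'$ gives the bound.

The rates follow from Theorem 2.1. ∎

### A.3. Proof of Theorem 4.1

We need a compactness property of exponential sums, whose univariate form is classical (Braess, 1986).

**Lemma A.2.** *Let $c_n(x)=\sum_{l=1}^Na_{nl}\exp(\lambda_{nl}^\top x)$, where $N$ is fixed and the $\lambda_{nl}\in\mathbb R^d$ are bounded. Suppose that the $c_n$ are uniformly bounded on a closed ball $Q$ about the origin. Then a subsequence converges uniformly on $Q$ to a finite combination of functions $x^\nu e^{\beta^\top x}$.*

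*Proof.* We may assume that the $\lambda_{nl}$ converge. For each coordinate $s$, consider the differential equation $\prod_l(\mathrm d/\mathrm dx_s-\lambda_{nl}^{(s)})\,y=0$. Take its $N$ solutions whose initial data at $0$ are the standard basis vectors.

Products of these solutions, one for each coordinate, give $N^d$ functions whose span contains $c_n$. Solutions depend continuously on the coefficients of the equation, so these products converge uniformly on $Q$ to the products for the limiting equations. The limits are combinations of functions $x^\nu e^{\beta^\top x}$, and their initial data show that they are linearly independent on $Q$. The coordinates of $c_n$ in these bases are therefore bounded, and converge along a subsequence. ∎

Suppose that the theorem fails. As in Appendix A.2, we obtain $G_n$ with convergent parameters such that $E_n:=\mathcal E(G_n,G_*)$ is positive and bounded and, almost everywhere,

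$$Z_*Z_{G_n}(f_{G_n}-f_*)=Z_*\sum_iu_i^n\,h(\cdot,\eta_i^n)-Z_{G_n}\sum_ju_j^*\,h(\cdot,\eta_j^*)=o(E_n).\tag{6}$$

In the limit, (6) equates two positive combinations of the functions in (2). By independence, each $\eta_i^n$ tends to some $\eta_j^*$. Hence $\mathcal B_j=\{i:\eta_i^n\to\eta_j^*\}$ for large $n$.

Let $Q\supset\mathcal X$ be a closed ball about the origin. For $|\tau|\le2$, put

$$c_{j\tau}^n:=Z_*\sum_{i\in\mathcal B_j}u_i^n\,(\eta_i^n-\eta_j^*)^\tau-Z_{G_n}u_j^*\,\mathbf 1_{\{\tau=0\}},\qquad M_n:=\max_{j,\tau}\sup_Q|c_{j\tau}^n|.$$

The $j$th gate error in $E_n$ is $c_{j0}^n/(Z_*Z_{G_n})$, and its denominator is bounded below. For $\tau\ne0$ we have $c_{j\tau}^n(0)=Z_*(0)\sum_{i\in\mathcal B_j}w_i^n(\eta_i^n-\eta_j^*)^\tau$. Since the weights are bounded below, it follows that

$$E_n+\sum_j\sum_{i\in\mathcal B_j}\|\eta_i^n-\eta_j^*\|^2\lesssim M_n.$$

Expanding (6) to second order in $\eta$ alone now gives

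$$\sum_{j,\tau}\frac{c_{j\tau}^n(x)}{M_n}\cdot\frac{\partial_\eta^\tau h(x,\eta_j^*)}{\tau!}\longrightarrow0\qquad\text{for almost every }x.$$

Each $c_{j\tau}^n/M_n$ satisfies the conditions of Lemma A.2 with $N=kk_*$. Along a subsequence, these functions converge uniformly on $Q$ to combinations of functions $x^\nu e^{\beta^\top x}$. By the choice of $M_n$, the limits are not all zero. This contradicts the hypothesis of the theorem. The rate follows from Theorem 2.1. ∎

## B. Identifiability of the Softmax Gating Mixture of Experts

### B.1. Proof of Proposition 3.2

**(a)** Take $G=G_*+G_*^{(0,v)}$ with $v\ne0$ small, so that $G\in\mathcal G_{2k_*}(\Theta)$. The numerator and denominator of $f_*$ are both multiplied by $1+e^{v^\top x}$, and hence $f_G=f_*$.

Suppose that $\mathcal D_1(G^t,G_*)\to0$ along a sequence of translations. Then $e^{t_0}$ stays bounded below, so every atom of $G^t$ approaches the support of $G_*$. The two atoms with expert parameter $\eta_1^*$ must both tend to $\omega_1^*$. This is impossible, because their slopes differ by $v$.

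**(b)** Let $d=q=1$, let $\mu$ be uniform on $[0,1]$, and let $\Theta=[-3,3]^3$. Define

$$h(x,\eta):=e^{P_\eta(x)},\qquad P_\eta(x):=\eta x+x^3\cos(2\pi\eta)+x^4\sin(2\pi\eta).$$

Write dots for derivatives in $\eta$. For fixed $\eta$, the six functions in Definition 3.1 are $e^{P_\eta}$ times

$$1,\quad x,\quad x^2,\quad\dot P_\eta,\quad x\dot P_\eta,\quad\dot P_\eta^2+\ddot P_\eta.$$

The degree $m$ of $\dot P_\eta$ is $3$ or $4$. These six polynomials thus have the distinct degrees $0,1,2,m,m+1,2m$, and are independent.

A nontrivial relation in Definition 3.1 would therefore read $\sum_jR_je^{P_{\eta_j}}=0$, with distinct $\eta_j$ and nonzero polynomials $R_j$. By analyticity it would hold on all of $\mathbb R$. The differences $P_{\eta_j}-P_{\eta_l}$, $j\ne l$, are nonconstant polynomials, so one term dominates the others as $x\to\infty$. This is a contradiction, and $h$ is strongly identifiable.

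For an integer $a$ we have $h(x,a)=e^{x^3+ax}$. The measure $G_a:=\delta_{(a,-a)}+\delta_{(0,a)}$ then has regression function

$$f_{G_a}(x)=e^{x^3}\,\frac{e^{ax}e^{-ax}+e^{ax}}{e^{ax}+1}=e^{x^3}.$$

Both $G_1$ and $G_2$ satisfy (A.1)–(A.4), and their expert parameters are $\pm1$ and $\pm2$, respectively. ∎

### B.2. Experts with Normalized Input

Definition 3.3 always implies Definition 3.1, by taking $\beta=0$. For the converse, suppose that $\mu$ has a Lebesgue density and that $h$ is strongly identifiable and depends on $x$ only through $x/\|x\|$.

Write a relation among the functions in (2) as a finite sum $\sum_\beta e^{\beta^\top x}R_\beta(x)=0$, where each $R_\beta$ is a combination of the functions in Definition 3.1. For $\mu$-almost every $x$, the numbers $\beta^\top x$ are distinct. By polar coordinates, for $\mu$-almost every $x$ the relation also holds at $sx$ for a set of $s>0$ of positive length.

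Each $R_\beta(sx)$ is a polynomial in $s$, and the functions $s^me^{\lambda s}$ are linearly independent on any set of positive length. Hence every $R_\beta$ vanishes on the ray through $x$. So $R_\beta=0$ almost everywhere, and Definition 3.1 shows that all the coefficients are zero. ∎
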